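# Minimizing Regret in Uncertain Markov Decision Processes (MDPs) with Relative Error and Asymptotically Fewest Binary Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax regret is a standard objective for Markov Decision Processes (MDPs) whose transitions and rewards are known only through samples. For randomized policies, Ahmed et al. (2017) approximate it by a mixed integer linear program (MILP). Their error is additive, and their number of binary variables grows linearly with the number of samples and with the inverse of the error. We give a polynomial size MILP that yields regret within a factor $1+\epsilon$ of the optimum. For horizon $H$ and a policy space of dimension $D$, it uses at most $\frac D2\log_2(H/\epsilon)+14D$ binary variables, whatever the number of samples and the scale of the rewards. Fewer suffice when there are few samples. We prove that the leading term, including the constant $\frac12$, is asymptotically optimal among formulations that approximate the regret of every policy. Under the Strong Exponential Time Hypothesis, the exponent of the resulting runtime is also asymptotically optimal among all algorithms.

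## 1. Introduction

The parameters of an MDP usually come from limited data or from experts, so several models may be equally plausible. An uncertain MDP keeps all of them and asks for one policy that does well in each. The *maximin* objective judges a policy by its lowest value (Iyengar, 2005; Nilim & El Ghaoui, 2005). The less pessimistic *minimax* regret objective judges it by its largest loss against the best policy for the true model (Regan & Boutilier, 2009; Xu & Mannor, 2009).

Ahmed et al. (2017) treat dependent uncertainty in transitions and rewards by working with $Q$ sampled MDPs. Their main guarantee (Proposition 4 and Corollary 1 there) concerns a MILP over randomized Markov policies. With $S$ states, $A$ actions and horizon $H$, it spends $2rQHSA$ binary variables for an additive error proportional to $1/r$. General techniques for bilinear programs reduce the count (Castro, 2016; Beach et al., 2023), but their error is still additive, and so says little when the optimal regret is small.

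Let $D=HS(A-1)$ and $m=\min\{Q-1,\,S(A-1)\}$. Our contributions are as follows.

- **Relative error.** For $0<\epsilon\le1$, we give a MILP of size polynomial in the input length and $\log(1/\epsilon)$ that yields a policy within a factor $1+\epsilon$ of the minimax regret (Proposition 6 and Corollary 1). Its number of binary variables is at most
$$B(m)=HS\lceil\log_2A\rceil+Hm\Big(\frac12\log_2\frac H\epsilon+\log_2\frac{S(A-1)}m+13\Big)\le\frac D2\log_2\frac H\epsilon+14D.\tag{1}$$
- **An unconditional lower bound.** On some instances, every mixed binary convex formulation that approximates regret within a factor $1+\epsilon$ needs $\frac12(H-1)(S-1)(A-1)(\log_2(H/\epsilon)-18)$ binary variables (Proposition 9). The ratio of this bound to the right side of (1) tends to one as $H$ and $S$ grow, uniformly in $A$ and $\epsilon$.
- **A runtime lower bound.** Our MILP can be solved in time $2^{O(D)}(H/\epsilon)^{D/2}$ times a polynomial, which halves the exponent of a grid search over policies. Under the Strong Exponential Time Hypothesis (SETH), no algorithm can reduce the coefficient of $D$ in this exponent below $\frac12(1-1/H)$ (Proposition 10).

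Table 1 compares the formulations. Rows two and three are our counts for the cited techniques applied to the bilinear program of Ahmed et al., with one action per state eliminated and the last epoch kept linear.

| Formulation | Error | Binary variables as $\epsilon\to0$ |
|---|---|---|
| Ahmed et al. (2017) | additive | proportional to $QHSA/\epsilon$ |
| Both factors discretized (Beach et al., 2023) | additive | $\frac12(Q+1)(H-1)S(A-1)\log_2\frac1\epsilon$ |
| Policy discretized (Castro, 2016) | additive | $(H-1)S(A-1)\log_2\frac1\epsilon$ |
| This paper | relative | $\frac12H\min\{Q-1,S(A-1)\}\log_2\frac1\epsilon$ |
| Lower bound, $Q$ unrestricted | relative | $\frac12(H-1)(S-1)(A-1)\log_2\frac1\epsilon$ |

Table 1: Leading terms of the number of binary variables

Section 2 recalls the model and Section 3 gives two structural facts. The MILP is developed in Section 4 and the lower bounds in Section 5. Related work and conclusions follow in Sections 6 and 7.

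## 2. Background: Uncertain MDPs

An uncertain MDP has $S$ states, $A\ge2$ actions, decision epochs $t=0,\dots,H-1$, a starting distribution $\alpha$, a discount factor $\gamma\in(0,1]$ and $Q\ge2$ samples. Sample $q$ specifies transition probabilities $T_q^t(s,a,s')$ and rewards $R_q^t(s,a)$ for the whole horizon. All numbers are rational and are listed explicitly.

A *policy* $\pi$ takes action $a$ in state $s$ at epoch $t$ with probability $\pi^t(s,a)$. Its value in sample $q$ is given by $v_q^H=0$ and
$$v_q^t(s,\pi)=\sum_a\pi^t(s,a)\Big[R_q^t(s,a)+\gamma\sum_{s'}T_q^t(s,a,s')\,v_q^{t+1}(s',\pi)\Big].\tag{2}$$
Let $v_q^{*,t}$ be the optimal value function of sample $q$, which backward induction computes in polynomial time. Then
$$reg_q(\pi)=\sum_s\alpha(s)\big[v_q^{*,0}(s)-v_q^0(s,\pi)\big],\qquad reg(\pi)=\max_q reg_q(\pi),\qquad reg^*=\min_\pi reg(\pi).$$

Ahmed et al. (2017) write each product in (2) as a difference of two squares and interpolate each square on $r$ intervals. If the squared quantities range over $[c,d]$, their bound on the error in regret is
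$$\frac{A\,(d^2-c^2)}{4r}\cdot\frac{1-\gamma^{H-1}}{1-\gamma}.$$

## 3. Preliminaries

We first express regret as a sum of nonnegative terms. This is the regret Bellman equation of Rigter, Lacerda, and Hawes (2021). We extend it to unnormalized action weights and add an offset $\mu>0$ so that logarithms are finite.

**Definition 1** *The gap of an action is*
$$g_q^t(s,a)=\gamma^t\Big[v_q^{*,t}(s)-R_q^t(s,a)-\gamma\sum_{s'}T_q^t(s,a,s')\,v_q^{*,t+1}(s')\Big]\ge0.$$
*For weights $x^t(s,a)\ge0$, set $c_q^H=0$ and*
$$c_q^t(s,x)=\sum_a x^t(s,a)\Big[g_q^t(s,a)+\frac\mu H+\sum_{s'}T_q^t(s,a,s')\,c_q^{t+1}(s',x)\Big].$$
*Let $F_q(x)=\sum_s\alpha(s)c_q^0(s,x)$, $F=\max_qF_q$ and $G=\mu/H+\max g_q^t(s,a)$.*

**Proposition 1** *For every policy $\pi$:*

*(a) $F_q(\pi)=reg_q(\pi)+\mu$.*

*(b) $F$ is nondecreasing in each weight, and $F(\kappa x)\le\kappa^HF(x)$ for $\kappa\ge1$.*

*(c) If $0\le\nu\le1/(HA)$ is added to every weight, then $F(\pi+\nu)\le F(\pi)+2H^2AG\nu$.*

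**Proof.** $F_q(\pi)-\mu$ is the expected sum of the gaps along a trajectory. The optimal values in this expectation telescope, which gives (a). Each $F_q$ is a polynomial of degree at most $H$ with nonnegative coefficients, which gives (b).

For (c), the contribution of epoch $t$ to $F_q(x)$ is a weighted sum, over trajectories $(s_0,a_0,\dots,s_t,a_t)$, of costs in $[0,G]$. Each trajectory weight is nondecreasing in $x$. The weights total $1$ at $x=\pi$, and total $(1+A\nu)^{t+1}\le1+2HA\nu$ at $x=\pi+\nu$. Summing over $t$ gives the bound. ■

**Definition 2** *A policy is $m$-sparse if at most $S+m$ of its probabilities are positive at each epoch. It is interior if all its probabilities are at least $1/(16A)$.*

Every policy is $S(A-1)$-sparse. The next proposition applies the usual basic solution argument for constrained MDPs (Altman, 1999) one epoch at a time.

**Proposition 2** *Some $(Q-1)$-sparse policy attains $reg^*$.*

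**Proof.** Take an optimal policy and fix it at all epochs except $t$. Each $F_q$ is then affine in $\pi^t$. Minimize $\rho$ over $\pi^t,\sigma,\rho\ge0$ subject to
$$F_q(\pi)+\sigma_q=\rho\quad\forall q,\qquad\sum_a\pi^t(s,a)=1\quad\forall s.$$
A basic optimal solution has at most $S+Q$ positive variables. One of them is $\rho\ge\mu$, so $\pi^t$ has at most $S+Q-1$ positive entries. Substitute this solution for $\pi^t$, for each $t$ in turn. ■

## 4. Regret Minimizing Solution with Relative Error

Write $x=e^y$. Normalizing weights whose sum is at least one can only decrease $F$, so
$$reg^*+\mu=\inf\Big\{F(e^y):\ \sum_ae^{y^t(s,a)}\ge1\ \ \forall t,s\Big\}.$$
The function $\ln F(e^y)$ is convex. Binary variables are therefore needed only for the normalization constraints, and these do not involve the samples.

### 4.1 Linearizing the Normalization Constraints

For any distribution $w$, the linear inequality $\sum_aw_a(y_a-\ln w_a)\ge0$ implies $\sum_ae^{y_a}\ge1$, by the weighted arithmetic-geometric mean inequality. (We use $0\ln0=0$ throughout.) At $y=\ln p$, the linear inequality fails by
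$$KL(w\|p)=\sum_aw_a\ln(w_a/p_a).$$
This loss is of second order in $w-p$, which is the source of the factor $\frac12$ in (1). The binary variables will select $w$, while $y$ remains continuous.

**Proposition 3** *Let $r\ge2$ be an integer. Let $p$ be a distribution with $j$ positive entries and largest entry $p_{a^*}$. There is a nonnegative integer vector $k$, supported within the support of $p$, such that $k_{a^*}$ is a positive multiple of $r$, $\sum_ak_a\le2rj$, and the distribution $w_a=k_a^2/\|k\|_2^2$ satisfies $KL(w\|p)\le4/r^2$. If $j=1$, then $k_{a^*}=r$.*

**Proof.** Let $\lambda$ be the least number that is at least $r\sqrt j$ and makes $\lambda\sqrt{p_{a^*}}$ a multiple of $r$. Since $jp_{a^*}\ge1$, we have $\lambda\le2r\sqrt j$. Put $k_a=\lfloor\lambda\sqrt{p_a}\rfloor$. By Cauchy-Schwarz, $\sum_ak_a\le\lambda\sqrt j\le2rj$. If $j=1$, then $k_{a^*}=\lambda=r$.

Let $u_a=k_a^2/\lambda^2\le p_a$. On the support of $p$,
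$$p_a-u_a+u_a\ln\frac{u_a}{p_a}\le2\big(\sqrt{p_a}-\sqrt{u_a}\big)^2\le\frac2{\lambda^2}.$$
The first inequality is clear if $u_a=0$. Otherwise, with $\tau=\sqrt{p_a/u_a}\ge1$, it reads $\tau^2-1-2\ln\tau\le2(\tau-1)^2$. This is the inequality $\ln\tau\ge(\tau-1)-(\tau-1)^2/2$.

Write $U=\sum_au_a$ and $K=KL(w\|p)$. Summing over the support gives
$$1+U(\ln U+K-1)\le2j/\lambda^2\le2/r^2.$$
As a function of $U>0$, the left side has minimum $1-e^{-K}$. Hence $K\le-\ln(1-2/r^2)\le4/r^2$. ■

We next encode these vectors for all states of one epoch together.

**Proposition 4** *Let $r=2^L\ge2$ and $1\le m\le S(A-1)$. There is a polynomial time map Decode that takes bit strings of a fixed length at most*
$$S\lceil\log_2A\rceil+m\Big(L+\log_2\frac{S(A-1)}m+9\Big)$$
*and returns integers $k(s,a)$ and $\theta(s)$. The system*
$$\sum_ak(s,a)^2\,y(s,a)\ge\theta(s)\qquad\forall s\tag{3}$$
*has the following properties.*

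*(a) For every string, (3) implies $\sum_ae^{y(s,a)}\ge1$ for all $s$.*

*(b) Suppose the distributions $p(s,\cdot)$ have at most $S+m$ positive entries in total. Then for some string, (3) holds for every $y$ with $e^y\ge e^{6/r^2}p$.*

**Proof.** Given $p$ as in (b), apply Proposition 3 in each state, obtaining $a_s^*$ and $k(s,\cdot)$. Choose a set $J$ of exactly $m$ pairs $(s,a)$ with $a\ne a_s^*$ that includes every such pair with $p(s,a)>0$. Record four fields.

1. The actions $a_s^*$, in $S\lceil\log_2A\rceil$ bits.
2. The lexicographic rank of $J$, in $\lceil\log_2\binom{S(A-1)}m\rceil\le m\log_2\frac{S(A-1)}m+3m$ bits.
3. The remainders of $k(s,a)$ modulo $r$ for $(s,a)\in J$, in $mL$ bits.
4. The quotients $\lfloor k(s,a)/r\rfloor$ for the pairs in $J$, and for the pairs $(s,a_s^*)$ whose state occurs in $J$.

The support sizes of the states occurring in $J$ total at most $2m$. The last field thus lists at most $2m$ integers with sum at most $4m$, and fits in $6m$ bits in unary. In all other states $k(s,a_s^*)=r$. The string therefore determines $k$, and Decode recovers it. If a string is malformed or gives some $k(s,\cdot)=0$, Decode uses fixed nonzero vectors instead.

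Now fix a state, and put $W=\sum_ak_a^2$ and $w_a=k_a^2/W$. By evaluating logarithms to polynomially many bits, Decode finds an integer $\theta$ with
$$0\le\theta-W\sum_aw_a\ln w_a\le2.$$
Then (3) implies $\sum_aw_a(y_a-\ln w_a)\ge0$, which proves (a). In (b) we have $W\ge r^2$, and so
$$W\sum_aw_a(y_a-\ln w_a)\ge W\big(6/r^2-KL(w\|p)\big)\ge2.$$
This implies (3). ■

### 4.2 Mixed Integer Linear Program

The convex constraints can be approximated without binary variables.

**Proposition 5** *Given positive rationals $c_1,\dots,c_N$ and a rational $\eta\in(0,1]$, one can construct in polynomial time a linear system in $z,u_1,\dots,u_N$ and auxiliary continuous variables such that:*

*(a) Every solution satisfies $z\ge\ln\sum_ic_ie^{u_i}$.*

*(b) Every $(z,u)$ with $z\ge\eta+\ln\sum_ic_ie^{u_i}$ extends to a solution.*

**Proof.** See Appendix A.

We denote this system by $z\succeq\ln\sum_ic_ie^{u_i}$, dropping terms with coefficient zero. Given rationals $\epsilon\in(0,1]$ and $\mu>0$, and an integer $1\le m\le S(A-1)$, set
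$$L=\Big\lceil\frac12\log_2\frac{24H}\epsilon\Big\rceil,\quad r=2^L,\quad\eta=\frac\epsilon{8(H+1)},\quad\nu=\frac{\epsilon\mu}{16H^2AG},\quad M=\Big\lceil\log_2\frac1\nu\Big\rceil.$$
Since $G\ge\mu/H$, we have $\nu\le1/(16HA)$. The program minimizes $\zeta$ subject to
$$\zeta\succeq\ln\sum_s\alpha(s)\,e^{\ell_q^0(s)}\qquad\forall q\tag{4}$$
$$\ell_q^t(s)\succeq\ln\sum_a\Big[\Big(g_q^t(s,a)+\frac\mu H\Big)e^{y^t(s,a)}+\sum_{s'}T_q^t(s,a,s')\,e^{y^t(s,a)+\ell_q^{t+1}(s')}\Big]\qquad\forall q,t,s\tag{5}$$
$$\sum_ak^t(s,a)^2\,y^t(s,a)\ge\theta^t(s)\qquad\forall t,s\tag{6}$$
$$(k^t,\theta^t)=\mathrm{Decode}(b^t),\qquad -M\le y^t\le1\qquad\forall t.\tag{7}$$
The sum over $s'$ in (5) is omitted at $t=H-1$. The only binary variables are the bits of the strings $b^t$.

Constraints (6) and (7) are linearized exactly by two standard steps. First, take a polynomial size circuit of NOT and AND gates that computes the binary digits of $k^t(s,a)^2$ and $\theta^t(s)$ from $b^t$. Give each gate a continuous output variable $o$. For NOT with input $i$, impose $o=1-i$. For AND with inputs $i,i'$, impose
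$$\max\{0,i+i'-1\}\le o\le\min\{i,i'\}.$$
When $b^t$ is binary, these constraints force every gate to its Boolean value.

Second, replace the product of a digit $o$ and a variable $y\in[-M,1]$ by a variable $\psi$ satisfying
$$-Mo\le\psi\le o,\qquad -M(1-o)\le y-\psi\le1-o.$$
These force $\psi=oy$.

The policy associated with a solution is $\hat\pi^t(s,a)=e^{y^t(s,a)}/\sum_{a'}e^{y^t(s,a')}$.

### 4.3 Approximation Error

The guarantee is obtained in two steps:

1. Proposition 6 bounds the relative error in $reg+\mu$.
2. Corollary 1 removes the offset, using the fact that the number of binary variables does not depend on $\mu$.

**Proposition 6** *The MILP can be built in time polynomial in the lengths of the input, $\epsilon$ and $\mu$. It has at most $B(m)$ binary variables, with $B(m)$ as in (1). Moreover:*

*(a) Every feasible solution satisfies $reg(\hat\pi)+\mu\le F(e^y)\le e^\zeta$.*

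*(b) For every $m$-sparse policy $\pi$, some feasible solution satisfies $e^\zeta\le e^{\epsilon/2}(reg(\pi)+\mu)$. If $\pi$ is interior, this solution has $\hat\pi=\pi$.*

**Proof.** The construction time follows from Propositions 4 and 5. The count follows from Proposition 4 and $L\le\frac12\log_2(H/\epsilon)+4$. The inequality in (1) holds because $B(m)$ increases with $m$ on $[1,S(A-1)]$ and $\lceil\log_2A\rceil\le A-1$.

(a) Backward induction in (5), using Proposition 5(a), gives $e^{\ell_q^t(s)}\ge c_q^t(s,e^y)$. Then (4) gives $e^\zeta\ge F(e^y)$. By Proposition 4(a), $\hat\pi\le e^y$ entrywise. Proposition 1 now gives $F(e^y)\ge F(\hat\pi)=reg(\hat\pi)+\mu$.

(b) Choose $b^t$ for $\pi^t$ by Proposition 4(b). With the maximum taken entrywise, set
$$x=e^{6/r^2}\max\{\pi,\nu\},\qquad y=\ln x,$$
$$\ell_q^t(s)=\ln c_q^t(s,x)+(H-t)\eta,\qquad\zeta=\ln F(x)+(H+1)\eta.$$
Constraint (6) holds by the choice of $b^t$, and $\ln\nu\le y\le6/r^2\le1$. In (4) and (5), the left side exceeds the right side by at least $\eta$, so Proposition 5(b) applies. The solution is therefore feasible.

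By Proposition 1 and $F(\pi)\ge\mu$,
$$F(x)\le e^{6H/r^2}F(\pi+\nu)\le e^{\epsilon/4}\Big(F(\pi)+\frac{\epsilon\mu}8\Big)\le e^{3\epsilon/8}F(\pi).$$
Since $(H+1)\eta=\epsilon/8$, we obtain $e^\zeta\le e^{\epsilon/2}F(\pi)$. If $\pi$ is interior, then $\pi\ge\nu$, so $x$ is a multiple of $\pi$ and $\hat\pi=\pi$. ■

**Corollary 1** *Let $m=\min\{Q-1,S(A-1)\}$. A rational policy with regret at most $(1+\epsilon)\,reg^*$ can be computed in polynomial time from an optimal solution of one polynomial size MILP with at most $B(m)$ binary variables. In particular, it can be computed in time $2^{B(m)}$ times a polynomial.*

**Proof.** If all gaps vanish, every policy is optimal. Otherwise, let $g_{\min}$ be the least positive gap and $p_{\min}$ the least positive starting or transition probability. Put $\rho_0=g_{\min}(p_{\min}/A)^H$.

For a policy $\pi$, let $\bar\pi$ be a deterministic policy that always takes a most likely action of $\pi$. We claim that
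$$reg(\pi)<\rho_0\implies reg(\bar\pi)=0.\tag{8}$$
If $reg(\bar\pi)>0$, then in some sample a partial trajectory with positive probability under $\bar\pi$ ends at a positive gap. Under $\pi$, this trajectory has probability at least $(p_{\min}/A)^H$. Thus $reg(\pi)\ge\rho_0$, which proves (8).

Take $\mu=\epsilon\rho_0/16$, which has polynomial bit length, and solve the MILP. Round each $e^{y^t(s,a)}$ up to a rational within a factor $e^{\epsilon/(16H)}$ and normalize, obtaining a policy $\pi$. By Propositions 1, 2 and 6,
$$reg(\pi)\le e^{9\epsilon/16}(reg^*+\mu).$$
If $reg^*>0$, then $reg^*\ge\rho_0$ by (8). Hence $reg(\pi)\le e^{5\epsilon/8}reg^*\le(1+\epsilon)reg^*$. If $reg^*=0$, then $reg(\pi)\le2\mu<\rho_0$, so $reg(\bar\pi)=0$. Return the better of $\pi$ and $\bar\pi$.

For the runtime, solve one linear program for each assignment of the binary variables. ■

## 5. Lower Bounds

We construct instances whose low regret policies fall into many separate regions. Throughout, $H,S,A\ge2$ and $0<\epsilon\le1$. Write $n=A-1$ and $d=(H-1)n$, and number the actions $0,\dots,n$.

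### 5.1 Constructing the Samples

One state is an absorbing sink with reward zero. The other $S-1$ states are called *tracks*, and $\alpha$ is uniform on them. We describe a policy on track $i$ by the coordinates
$$u^i_{t,a}=1+n\,\pi^t(i,a),\qquad 0\le t<H,\quad1\le a\le n.$$
These range over the polytope $\mathcal U=\{u\ge1:\ \sum_au_{t,a}\le2n\ \ \forall t\}$.

**Definition 3** *A test is a function on $\mathcal U$ that is a product of $H$ factors, where factor $t$ is a rational affine function of $(u_{t,a})_a$ and is nonnegative on $\mathcal U$.*

**Proposition 7** *Let $\Phi(\pi)=\sum_if_i(u^i)$, where each $f_i$ is a test (possibly zero), and suppose $\min\Phi<1$. There is a sample $q$ such that $reg_q(\pi)\le1$ when $\Phi(\pi)\le1$, and $reg_q(\pi)\ge\Phi(\pi)$ when $\Phi(\pi)\ge1$.*

**Proof.** Write $f_i=\prod_t\sum_{a=0}^nb_{i,t}(a)\pi^t(i,a)$ with rational $b_{i,t}(a)\ge0$. By moving a constant into the last factor, we may assume $b_{i,t}(a)\le1$ for $t<H-1$.

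At these epochs, action $a$ earns zero, stays in track $i$ with probability $b_{i,t}(a)$, and otherwise leads to the sink. At the last epoch it earns
$$-\frac{(S-1)\,b_{i,H-1}(a)}{\gamma^{H-1}(1-\min\Phi)}.$$
Then $reg_q=(\Phi-\min\Phi)/(1-\min\Phi)$. Both claims follow from $0\le\min\Phi<1$. ■

We call this the *sample of $\Phi$*. Our instances will contain, on every track, the samples of the tests
$$h_a(u)=\prod_t\frac{2u_{t,a}}3,\qquad1\le a\le n.$$
Each has minimum $(2/3)^H<1$. Once these tests are bounded, further tests can distinguish policies that are very close together.

**Proposition 8** *For every $\beta>0$ there are a nonempty finite set $Z\subset\mathcal U$, pairwise disjoint relatively open sets $O_z\ni z$ for $z\in Z$, and a finite family $\mathcal F$ of tests, with the following properties.*

*(a) $|Z|\ge\big(H/(2^{15}\beta)\big)^{d/2}$.*

*(b) Every $z\in Z$ has $h_a(z)=1$ for all $a$, and all its action probabilities are at least $1/(16A)$.*

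*(c) If $u\in\mathcal U$ and $h_a(u)\le e^\epsilon$ for all $a$, then some $f\in\mathcal F$ satisfies*
$$f(u)\ge e^{-3\epsilon},\qquad f(z)\le1\ \ \forall z\in Z,\qquad f(z)\le e^{-\beta}\ \text{ whenever }u\notin O_z.$$

**Proof.** *Choice of $Z$.* Let $\Omega\subset\mathbb R^d$ consist of the vectors $(\chi_{t,a})_{t\le H-2}$ whose partial sums $\chi_{0,a}+\dots+\chi_{t,a}$ all lie in $(0,\frac14)$. Passing to partial sums has determinant one, so $\Omega$ has volume $4^{-d}$.

Take a maximal subset of $\Omega$ with pairwise Euclidean distances at least $\rho=\sqrt{32n\beta}$. The balls of radius $\rho$ about its points cover $\Omega$, and each has volume at most $(18\rho^2/d)^{d/2}$. The subset therefore has at least
$$\Big(\frac{H-1}{16\cdot18\cdot32\,\beta}\Big)^{d/2}\ge\Big(\frac H{2^{15}\beta}\Big)^{d/2}$$
points.

Extend each point by $\chi_{H-1,a}=-\sum_{t\le H-2}\chi_{t,a}$, and set $z_{t,a}=\frac32e^{\chi_{t,a}}$. These vectors form $Z$, and they satisfy $h_a(z)=1$. As $|\chi_{t,a}|<\frac14$, we have $1.16<z_{t,a}<1.93$. Each nonzero action thus has probability above $0.16/n$, and action $0$ has probability above $0.07$. This proves (a) and (b). The derivative of $\frac32e^\chi$ exceeds one on this range, so distinct $z,z'\in Z$ satisfy $\|z-z'\|_2^2\ge32n\beta$.

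*Choice of $O_z$.* With $\phi(x)=x-1-\ln x\ge0$, define
$$\Delta(z,u)=\frac1n\sum_{t,a}\phi\Big(\frac{z_{t,a}}{u_{t,a}}\Big),\qquad O_z=\{u\in\mathcal U:\Delta(z,u)<\beta\}.$$
For scalars $z,z'\in[1,2]$, the sum $\phi(z/u)+\phi(z'/u)$ is least at $u=(z+z')/2$. There it equals
$$-\ln\Big(1-\frac{(z-z')^2}{(z+z')^2}\Big)\ge\frac{(z-z')^2}{16}.$$
Hence $\Delta(z,u)+\Delta(z',u)\ge2\beta$ for distinct $z,z'\in Z$, and the sets $O_z$ are disjoint.

*Choice of $\mathcal F$.* For $u,u'\in\mathcal U$, let
$$f_u(u')=\prod_t\Big(2-\frac1n\sum_a\frac{u'_{t,a}}{u_{t,a}}\Big).$$
The factors are nonnegative because $u\ge1$ and $\sum_au'_{t,a}\le2n$. Also $f_u(u)=1$. For $u$ as in (c) and $z\in Z$, the inequality $1+x\le e^x$ gives
$$f_u(z)\le\exp\Big(\frac1n\sum_{t,a}\Big(1-\frac{z_{t,a}}{u_{t,a}}\Big)\Big)=\exp\Big(-\Delta(z,u)+\frac1n\sum_a\ln h_a(u)\Big)\le e^{\epsilon-\Delta(z,u)}.\tag{9}$$

Let $\tau=\min\{1-e^{-\epsilon},\ e^{-\beta}(e^{3\epsilon/2}-e^\epsilon)\}$. The map $(u,u')\mapsto f_u(u')$ is uniformly continuous on $\mathcal U^2$. So there is a finite set $\mathcal N$ of rational points of $\mathcal U$ such that every $u$ has some $\bar u\in\mathcal N$ with $\sup|f_{\bar u}-f_u|\le\tau$. Fix a rational $c\in[e^{-2\epsilon},e^{-3\epsilon/2}]$, and let $\mathcal F=\{cf_{\bar u}:\bar u\in\mathcal N\}$.

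For $u$ as in (c), take $f=cf_{\bar u}$. Then $f(u)\ge c(1-\tau)\ge e^{-3\epsilon}$. By (9), $f(z)\le c(e^\epsilon+\tau)\le1$ for all $z\in Z$. If $u\notin O_z$, then $f(z)\le c(e^{\epsilon-\beta}+\tau)\le e^{-\beta}$. ■

For the rest of the section, fix a rational $\lambda\in[e^{5\epsilon},e^{6\epsilon})$.

### 5.2 Number of Binary Variables

The following definition allows formulations of any size and any continuous parametrization of policies.

**Definition 4** *An $\epsilon$-accurate formulation with $B$ binary variables gives, for each $b\in\{0,1\}^B$, a convex set $C_b$ in a Euclidean space, a function $\widehat{reg}_b$ on $C_b$ with convex sublevel sets, and a continuous map $\pi_b$ from $C_b$ to policies. It must satisfy:*

1. *$reg(\pi_b(\omega))\le\widehat{reg}_b(\omega)$ for all $b$ and $\omega\in C_b$.*
2. *Every interior policy $\pi$ equals $\pi_b(\omega)$ for some $b,\omega$ with $\widehat{reg}_b(\omega)\le(1+\epsilon)\,reg(\pi)$.*

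Unless regret vanishes identically, it is bounded away from zero on interior policies. By Proposition 6, our MILP with $m=S(A-1)$, small $\mu$ and $\widehat{reg}=e^\zeta$ is then $\epsilon$-accurate.

**Proposition 9** *For all $H,S,A\ge2$ and $\epsilon\in(0,1]$, there is an uncertain MDP for which every $\epsilon$-accurate formulation has*
$$B\ge\tfrac12(H-1)(S-1)(A-1)\Big(\log_2\frac H\epsilon-18\Big).$$

**Proof.** Apply Proposition 8 with $\beta=6\epsilon$. On each track $i$, include the samples of all $h_a(u^i)$. Also include the sample of $\lambda f(u^i)$ for every $f\in\mathcal F$ with $\max_Zf\le e^{-6\epsilon}$. Proposition 7 applies because $\lambda f<1$ on $Z$.

Call a policy *designated* if it uses an element of $Z$ on each track and is uniform in the sink. There are $|Z|^{S-1}$ designated policies. All are interior and have regret at most one.

Let $\pi$ be any policy with $reg(\pi)\le1+\epsilon$. By Proposition 7, all included functions are at most $1+\epsilon\le e^\epsilon$ at $\pi$. If some $u^i$ were outside every $O_z$, Proposition 8(c) would give an included test with $\lambda f(u^i)\ge e^{2\epsilon}$, a contradiction. Hence $\pi$ lies in one of the disjoint open sets
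$$\{\pi:\ u^i\in O_{z_i}\ \ \forall i\},\qquad(z_i)\in Z^{S-1}.$$

For each $b$, the image under $\pi_b$ of $\{\omega:\widehat{reg}_b(\omega)\le1+\epsilon\}$ is connected and consists of policies with regret at most $1+\epsilon$. It therefore meets at most one of these open sets, and contains at most one designated policy. By condition 2, every designated policy lies in such an image. Thus $2^B\ge|Z|^{S-1}$. The bound follows from Proposition 8(a) and $6\cdot2^{15}\le2^{18}$. ■

### 5.3 Runtime

A method need not represent every policy, so we also prove a bound for arbitrary algorithms. SETH asserts that for every $\delta>0$ there is a $k$ such that $k$-SAT on $N$ variables has no deterministic algorithm with runtime $2^{(1-\delta)N}$ times a polynomial (Impagliazzo & Paturi, 2001).

**Proposition 10** *Assume SETH. For every $\delta\in(0,1)$ there is an $\epsilon_0>0$ with the following property. For any fixed $H,A\ge2$ and rational $\epsilon\in(0,\epsilon_0]$, no deterministic algorithm distinguishes $reg^*\le1$ from $reg^*>1+\epsilon$ in time*
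$$(H/\epsilon)^{(1-\delta)(H-1)S(A-1)/2}$$
*times a polynomial in the input length.*

**Proof.** Choose $k$ from SETH for $\delta/2$, and put $\epsilon_0=(2^{17}\cdot12k)^{-2/\delta}$. Apply Proposition 8 with $\beta=12k\epsilon\le1$. The integer $\ell=\lfloor\log_2|Z|\rfloor$ satisfies
$$\ell\ge\frac d2\log_2\frac H{2^{17}\beta}\ge\Big(1-\frac\delta2\Big)\frac d2\log_2\frac H\epsilon.\tag{10}$$
Fix a surjection from $Z$ to $\{0,1\}^\ell$.

Given a $k$-SAT formula with $N$ variables and no empty clause, divide the variables into $\lceil N/\ell\rceil$ blocks of size at most $\ell$. Create one track per block. Through the surjection, an element of $Z$ assigns truth values to a block. Include the samples of all $h_a(u^i)$.

For each clause, let $I$ be the set of at most $k$ blocks it meets. Include the sample of
$$\frac\lambda{|I|}\sum_{i\in I}f_i(u^i)$$
for every $(f_i)\in\mathcal F^I$ such that
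$$\frac1{|I|}\sum_{i\in I}f_i(z_i)\le e^{-6\epsilon}\quad\text{for all }(z_i)\in Z^I\text{ that satisfy the clause}.\tag{11}$$
At least one tuple satisfies the clause, so Proposition 7 applies. Since $H,A,\epsilon,k$ are fixed, the tuples obeying (11) can be read from a finite table indexed by the form of the clause. The reduction therefore takes polynomial time.

If the formula is satisfiable, encode a satisfying assignment by elements of $Z$. Every included function is then at most one, so $reg^*\le1$.

Conversely, suppose $reg(\pi)\le1+\epsilon$, so that every included function is at most $e^\epsilon$ at $\pi$. Label track $i$ by the unique $z$ with $u^i\in O_z$, or by an arbitrary element of $Z$ if there is none. Suppose these labels violate a clause, and take $f_i$ for $u^i$ from Proposition 8(c).

Any tuple $(z_i)$ satisfying the clause differs from the labels at some $i\in I$, and there $u^i\notin O_{z_i}$. Thus
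$$\frac1{|I|}\sum_{i\in I}f_i(z_i)\le1-\frac{1-e^{-\beta}}k\le1-\frac\beta{2k}=1-6\epsilon\le e^{-6\epsilon}.$$
So $(f_i)$ obeys (11) and its sample was included. Its function is at least $\lambda e^{-3\epsilon}\ge e^{2\epsilon}$ at $\pi$, a contradiction. The labels therefore satisfy the formula.

Finally, $S\le N/\ell+2$. By (10), the runtime in the statement is at most $2^{N(1-\delta)/(1-\delta/2)}\le2^{(1-\delta/2)N}$ times a polynomial. This contradicts the choice of $k$. ■

A policy within a factor $1+\epsilon$ of optimal decides the question in Proposition 10, by evaluation of its regret. So under SETH, with the parameters above, no polynomial time reduction of this approximation problem to a MILP can always use at most $\frac{1-\delta}2(H-1)S(A-1)\log_2(H/\epsilon)$ binary variables.

## 6. Related Work

Three threads of earlier research bear on these results.

### 6.1 Minimax Regret over Sampled Models

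The closest work is the MILP of Ahmed et al. (2013, 2017). Rigter et al. (2021) introduced the gap recursion behind Proposition 1(a). For dependent uncertainties they optimize an upper bound on regret, and they again use piecewise linear approximation for randomized choices. Lutz et al. (2026) give an exact branch-and-bound method for deterministic stationary policies, and leave its extension to randomized policies open.

Hardness results for finite sets of models include the NP-hardness theorems of Steimle, Kaufman, and Denton (2021), Lutz et al. (2026) and Kitamura et al. (2026). These do not determine the dependence on accuracy that Section 5 addresses.

### 6.2 Geometric Programming

Logarithmic variables and arithmetic-geometric mean linearization are classical tools for geometric programs with reversed constraints (Avriel & Williams, 1970; Duffin & Peterson, 1973). Cubuktepe et al. (2017) apply such tools to parametric MDPs with randomized policies, obtaining feasible and locally optimal solutions. MILP approximations of log-sum constraints are described by Wei (2020). Our addition is a global relative error guarantee from a family of linearizations of asymptotically optimal bit length.

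Proposition 3 is related to work on covering and quantizing the simplex in divergence (Tang, 2022; Adler, Tang, & Polyanskiy, 2022). There, the quantized distribution is the second argument of the divergence.

### 6.3 Compact Mixed Integer Formulations

Logarithmic encodings of piecewise linear constraints were developed by Vielma and Nemhauser (2011). For quadratic terms, error of order $4^{-L}$ with $L$ bits per variable is known (Beach, Hildebrand, & Huchette, 2022; Beach et al., 2023). Applied directly to (2), those methods also discretize the value variables of every sample.

Appendix A combines the folding construction for the square (Yarotsky, 2017; Beach et al., 2022) with repeated squaring, in the spirit of Ben-Tal and Nemirovski (2001). We claim no novelty for it. The counting in Proposition 9 is a topological relative of the midpoint argument of Lubin, Vielma, and Zadik (2022).

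## 7. Conclusions

Minimax regret over randomized Markov policies can be approximated within a factor $1+\epsilon$ using $\frac12\log_2(H/\epsilon)+O(1)$ binary variables per policy dimension, and the leading term is asymptotically optimal.

Two gaps remain. For a fixed horizon and many states, the leading coefficients in our upper and lower bounds differ by a factor $H/(H-1)$. The hard instances also use many samples, so they do not show that the coefficient $Q-1$ is optimal when samples are few. Our results concern formulation size and worst case runtime, and we have not evaluated the MILP with a solver.

## Appendix A. Proof of Proposition 5

**Squares.** Let $P_0=\{(x,z):0\le x\le1,\ z\ge x\}$. Let $P_{J+1}$ consist of the pairs $(x,z)$ with $0\le x\le1$ for which some $(x',z')\in P_J$ satisfies
$$x'\ge|2x-1|,\qquad z\ge x-\tfrac14+\tfrac14z'.$$
Then $P_J$ is described by $O(J+1)$ linear inequalities with auxiliary variables. Since $x^2=x-\frac14+\frac14(2x-1)^2$, induction gives, for $x\in[0,1]$,
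$$z\ge x^2+4^{-J-1}\implies(x,z)\in P_J\implies z\ge x^2.$$

**Exponentials.** Put $\tau=\eta/(4N)$. Choose the least $K=2^j\ge2/\tau$, and the least $J$ with $\sigma=4^{-J-1}\le\tau/(2K)$. For $u\le0$,
$$0\le e^u-\max\{0,1+u/K\}^K\le1/K.\tag{12}$$
The left inequality follows from $1+x\le e^x$. For the right one, put $x=-u$. If $x>K$, then $e^{-x}\le1/K$. Otherwise $e^x(1-x/K)^K\ge(1-x^2/K^2)^K\ge1-x^2/K$, and $x^2e^{-x}\le1$.

Let $E$ be the set of $(u,p)$ for which some $x_0,\dots,x_j\in[0,1]$ satisfy
$$x_0\ge1+u/K,\qquad(x_i,\,x_{i+1}+\sigma)\in P_J\ \ (0\le i<j),\qquad p\ge x_j+\tau.$$
Write $b_i=\max\{0,1+u/K\}^{2^i}$. If $u\le0$ and $p\ge e^u+\tau$, the choice $x_i=b_i$ shows that $(u,p)\in E$.

Conversely, let $(u,p)\in E$. Then $u\le0$, $x_0\ge b_0$ and $x_{i+1}\ge x_i^2-\sigma$. Squaring is increasing and 2-Lipschitz on $[0,1]$, so $x_i\ge b_i-(2^i-1)\sigma$ by induction. With (12), this gives $p\ge e^u-1/K-K\sigma+\tau\ge e^u$.

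**Sums.** Compute rationals $l_i\in[\ln c_i,\ \ln c_i+\eta/2]$. The required system is
$$(u_i+l_i-z,\ p_i)\in E\quad\forall i,\qquad\sum_ip_i\le1.$$
It has polynomial size. Any solution has $\sum_ic_ie^{u_i-z}\le\sum_ip_i\le1$, which proves (a). Under the hypothesis of (b),
$$\sum_ie^{u_i+l_i-z}\le e^{-\eta/2}\le1-\eta/4.$$
Every exponent is then negative, and $p_i=e^{u_i+l_i-z}+\tau$ is feasible. ■
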